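\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Walks on hyperplane arrangements with greedy cells\\ can be long under every edge rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Walk-on-Arrangement algorithm of \v{C}ern\'y, Hlad\'ik and Rada computes a rank estimator from $n$ observations of $p$ regressors by alternating minimization over a cell with line search. Its authors ask whether their iteration bound $O(n^{2p-2})$ can be reduced, and they suggest edge directions and steepest directions. For $p\ge20$, $n\ge12p^2$ and any strictly increasing scores we construct an instance on which \emph{every} run with such directions takes at least $\lfloor n/(6p^2)\rfloor^{2p-38}$ iterations, provided that each cell is selected by breaking ties by index or achieves a prescribed positive fraction of the best available decrease. For these cell rules, even an omniscient edge rule saves at most a constant in the exponent and is exponential in $p$. Some assumption on the cells is necessary: if they may be selected freely, the same instance has an edge run with $O(n^2\log^p n)$ iterations for fixed $p$.
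\end{abstract}

\section{Introduction and motivation}

\subsection{Problem formulation}

Let $X\in\RR^{n\times p}$ have rows $x_i^{\mathrm T}$, let $y\in\RR^n$, and let $\alpha_1\le\dots\le\alpha_n$ be scores. A rank estimator \cite{J} is a minimizer of the convex function
\[
F(\beta)=\max_{\pi}\sum_{i=1}^n\alpha_i e_{\pi(i)}(\beta),\qquad e_i(\beta)=y_i-x_i^{\mathrm T}\beta ,
\]
where $\pi$ ranges over all permutations. The hyperplanes $\{e_i=e_j\}$ with $x_i\ne x_j$ form an arrangement $\mathfrak A$. On the \emph{cell} $C^\pi=\{\beta\mid e_{\pi(1)}\le\dots\le e_{\pi(n)}\}$ the maximum is attained by $\pi$, so $F$ is affine there.

We study the \emph{Walk-on-Arrangement (WoA) algorithm} of \cite{CHR}. When $F$ is bounded from below, one iteration from a point $\beta$ can be summarized as follows.
\begin{enumerate}
\item[(A)] Select a cell $C^\pi$ containing $\beta$ and find a minimizer $\beta^*$ of $F$ on it.
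\item[(B)] Stop if $\beta^*$ minimizes $F$. Otherwise select an improving direction $\ell$ at $\beta^*$.
\item[(C)] Replace $\beta$ by a point where the ray $\{\beta^*+d\ell\mid d>0\}$ crosses a hyperplane of $\mathfrak A$ and where $F$ is minimal on the ray.
\end{enumerate}
The last section of \cite{CHR} asks whether the number of iterations is polynomial in $n$ and $p$, and how to make the two selections. The two kinds of directions in the next definition are the ones proposed there.

\begin{definition}
(a) An improving direction $\ell$ is an \emph{edge direction} if the line $\beta^*+\RR\ell$ is an intersection of hyperplanes of $\mathfrak A$. It is \emph{steepest} if it minimizes the directional derivative $F'(\beta^*;\cdot)$ over the Euclidean unit ball.

(b) The cell in Step (A) is \emph{lexicographic} if $\pi$ lists equal residuals in the order of their indices. For $0<\gamma\le1$, it is \emph{$\gamma$-greedy} if its decrease $F(\beta)-\min_{C^\pi}F$ is at least $\gamma$ times the decrease of every cell containing $\beta$.
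\end{definition}

\subsection{Basic properties}

The bound $O(n^{2p-2})$ is derived in \cite{CHR} from a cell count that applies to central arrangements. For affine arrangements the count is $O(n^{2p})$; see \cite{CRAH}. For edge directions the smaller bound has a direct proof.

\begin{observation}\label{obs:upper}
A run with edge directions has at most $\binom{n(n-1)/2}{p-1}+1=O(n^{2p-2})$ iterations.
\end{observation}

\begin{proof}
By convexity, Step (C) minimizes $F$ on the whole line $\beta^*+\RR\ell$. As $F$ never increases, no line is used twice. Each line is an intersection of $p-1$ hyperplanes.
\end{proof}

\subsection{Our contribution and related work}

\paragraph{A lower bound for all edge rules.}
Let $p\ge20$, $n\ge12p^2$, strictly increasing scores and $\gamma$ be given. Theorem~\ref{thm:main} provides a single instance on which all runs with lexicographic or $\gamma$-greedy cells and with edge or steepest directions have at least $\lfloor n/(6p^2)\rfloor^{2p-38}$ iterations. With these cells and fixed $p$, the worst-case exponent of \emph{every} edge rule therefore lies between $2p-38$ and $2p-2$. For $n=12p^2$ we get $4^{p-19}$ iterations, so the polynomial bound asked for in \cite{CHR} does not exist. Wilcoxon and van der Waerden scores are covered.

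\paragraph{Lower bounds for other pivoting methods.}
Examples in the tradition of Klee and Minty \cite{KM} mislead a particular rule while short paths remain available. The closest results for all rules that we know of are due to Disser and Mosis \cite{DM} and to Bach, Disser, Huiberts and Mosis \cite{BDHM}. They concern the active-set method on nonconvex problems, whereas ours is convex. For the simplex method, a superpolynomial bound for all rules follows from the recent disproof of the polynomial Hirsch conjecture, as reported in \cite{BDM}. Diameters cannot yield our bound, because they are at most quasi-polynomial \cite{KK}. In fact, we adapt the argument of \cite{KK,K} in Theorem~\ref{thm:short} to find short edge runs when the cells are unrestricted. The slowdown is thus caused by making good use of Step (A).

We borrow two ideas. Forcing an improvement method to operate a counter is familiar from Friedmann \cite{Fr} and Fearnley \cite{Fe}. Steering a steepest rule by a linear map is a device used by Black \cite{B}.

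\section{The hard instance}

We first construct a polytope $Q$, an affine objective $L$ and a family $\HH$ of affine functions whose zero sets cut $Q$ into cells. They will be turned into regression data in Lemma~\ref{lem:data}. Put $q=p-19\ge1$, $\mu=\lfloor n/(6p^2)\rfloor\ge2$, $m=\mu^2$, and
\[
\Gamma=100q/\gamma,\qquad \Delta=20\Gamma/\gamma,\qquad \Lambda=12\Delta m^q/\gamma,\qquad \Theta=10qm^2\Lambda .
\]
A further number $K$ is taken sufficiently large in terms of these. The bracket $[\cdot]$ is $1$ if its condition holds and $0$ otherwise.

\subsection{The counter}

The walk will count down from $m^q-1$ in base $m$, using four iterations per decrement. Let $T=4m^q-5$ and write a time $t\in\{0,\dots,T\}$ as $4\tau+a$ with \emph{phase} $a\in\{0,1,2,3\}$. Phases are added modulo $4$.

Let $k^t=(k^t_1,\dots,k^t_q)$ be the digits, least significant first, of $m^q-1-\tau$ if $a\le1$ and of $m^q-2-\tau$ if $a\ge2$. The \emph{label} $j_t$ is the position of the lowest nonzero digit of $m^q-1-\tau$. So the label can change only on entering phase $0$. The digits change only on entering phase $2$, and then by
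\[
\delta^j=(m-1,\dots,m-1,-1,0,\dots,0),\qquad\text{with $-1$ in position $j=j_t$}.
\]
For every vector $\xi\in\RR^q$, including $k^t$ and $\delta^j$, we write $\xi_0=-\sum_{i=1}^q\xi_i$.

The \emph{type} $\sigma_t$ is the pair $(a,j_t)$ if $a\in\{1,2\}$ and just $a$ otherwise. There are $2q+2$ types. For a type $\sigma$, put $\delta^+=\delta^j$ if $\sigma=(1,j)$ and $\delta^-=\delta^j$ if $\sigma=(2,j)$; in all other cases these vectors are zero. Thus $k^t-k^{t-1}$ equals both $\delta^+$ of $\sigma_{t-1}$ and $\delta^-$ of $\sigma_t$.

\subsection{Geometry of the instance}

Let $\Pi$ be the polygon with vertices $z^j=(j,j^2)$, $0\le j\le q+1$. The affine function $d_j(z)=z_2-2jz_1+j^2$ vanishes at $z^j$ and is at least $1$ at the other vertices. Put $D_\sigma=d_j$ if $\sigma=(a,j)$, and $D_\sigma=0$ if $\sigma\in\{0,3\}$.

Take four copies $B_0,\dots,B_3$ of the polytope $\Pi\times[-\Delta,\Delta]\times[0,\Delta]$, each with coordinates $(z,r,\rho)$. Place them in affinely independent $4$-flats of $\RR^{19}$ and let $J$ be their convex hull (their \emph{join}). An affine function on $\RR^{19}$ can be prescribed independently on the four copies. The facet inequalities of $J$ are those of the single copies, extended by zero to the other three. Define
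\[
Q=[-\Lambda,\Lambda m]^q\times J\subset\RR^p,\qquad \beta=(\xi,u).
\]
We write its $6q+24$ facet inequalities as $f\le0$ and call the functions $f$ \emph{walls}.

The objective $L$ is the sum of $\sum_{i=1}^qc_i\xi_i$, where $c_i=4\Gamma m^{i-1}/\Lambda\in(0,\frac12]$, and of the affine function of $u$ equal to $\rho+\Gamma o_a-4\Gamma(m^q-1)$ on $B_a$, where $(o_0,o_1,o_2,o_3)=(0,-1,2,1)$. If $t$ has phase $a$, then
\begin{equation}\label{eq:L}
L(\Lambda k^t,u)=-\Gamma t+\rho\qquad(u\in B_a).
\end{equation}

For $1\le j\le q$ put
\[
g_{0,j}(\xi)=\Theta^{-2}\Big(\xi_j-\frac\Lambda2-m\sum_{1\le i<j}\xi_i\Big),\qquad g_{a,j}(\xi)=\Theta^{-1}\quad(a\ne0).
\]
On $Q$, these functions and their partial derivatives are at most $1/\Theta$ in absolute value.

The family $\HH$ consists of the walls and of the \emph{rails}, \emph{latches} and \emph{guards} in the table below. Each of the latter is the function of $\xi$ in the first row plus the affine function of $u$ given by the other rows. For a rail, $a$ is the phase of $\sigma$.
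\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
&\text{rail }R_{\sigma,i,\kappa}&\text{latch }S_{a,j}&\text{guard }U_a\\\hline
\xi\text{-part}&\xi_i-\Lambda\kappa&g_{a,j}(\xi)&0\\\hline
B_{a-1}&\Lambda\delta_i^-+2+\Theta(\rho+D_\sigma)&-K(\rho+[a\ne0]d_j)&1/\Theta-\rho\\
B_a&[i=0]r+\Theta D_\sigma&\rho-r-1-Kd_j&\rho-1+2/\Theta\\
B_{a+1}&-\Lambda(\delta_i^++\frac12)+\Theta(1-\rho+D_\sigma)&-K&-1\\
B_{a+2}&\Theta&-K&-1
\end{array}
\]
Here $0\le i\le q$. The integer $\kappa$ ranges over $[0,m-1]$ if $i\ge1$ and over $[-qm,\mu-1]$ if $i=0$.

\subsection{The intended walk}

Fix a time $t$ with phase $a$ and label $j$, and write $g=g_{a,j}$. Its \emph{active functions} are
\[
s_i^t=R_{\sigma_t,i,k_i^t}\quad(0\le i\le q),\qquad s^t_{q+1}=S_{a,j}.
\]
We omit the superscript $t$ when possible. Let $\Phi_t$ be the rectangle $\{u\in B_a\mid z=z^j\}$. On $\RR^q\times\operatorname{aff}\Phi_t$ the active functions are affine coordinates, since there
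\begin{equation}\label{eq:coord}
\xi_i=\Lambda k_i^t+s_i\ \ (1\le i\le q),\qquad r=\sum_{i=0}^qs_i,\qquad \rho=\rho_t+\sum_{i=0}^{q+1}\omega_is_i .
\end{equation}
Here $\rho_t=1-g(\Lambda k^t)$, $\omega_0=\omega_{q+1}=1$, and $\omega_i=1-\partial g/\partial\xi_i$ otherwise. All these numbers are within $1/\Theta\le0.1$ of $1$.

In this space, let $v_t$ be the point where all $s_i=0$, and let $W_t$ be the simplex where all $s_i\le0$ and $\rho=0$. On $W_t$ we have $\sum_i|s_i|\le\frac32$. Hence $W_t\subset Q$, and on $W_t$
\begin{equation}\label{eq:W}
\sum_{i=1}^q|\xi_i-\Lambda k_i^t|\le\tfrac32,\qquad |r|\le\tfrac32,\qquad |L+\Gamma t|\le\tfrac34 .
\end{equation}
The point $v_t$ lies in the relative interior of the face $[-\Lambda,\Lambda m]^q\times\Phi_t$ of $Q$, and $L(v_t)=-\Gamma t+\rho_t$.

\paragraph{An illustration.}
The instance resembles the escapement of a clock. Whichever improving edge is taken at $v_t$, the coordinate $\rho$ falls to its wall before the digits have moved appreciably, and the line search ends in $W_t$. The fall of $\rho$ brings the rails and the latch of time $t+1$ into position. Step (A) can now gain about $\Gamma$, but only by following these rails to $v_{t+1}$, where $\rho$ is close to $1$ again.

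\subsection{Lower bound theorem}

\begin{theorem}\label{thm:main}
Let $p\ge20$, $n\ge12p^2$, $\alpha_1<\dots<\alpha_n$ and $0<\gamma\le1$. There are data $X,y$, for which $F$ has a minimizer, and an initial point with the following property. Every run of WoA in which each cell is lexicographic or $\gamma$-greedy, and each direction is an edge direction or steepest, has at least $\lfloor n/(6p^2)\rfloor^{2p-38}$ iterations.
\end{theorem}

We need four lemmas. In the first three, $1\le t\le T$, and $a$ and $j$ are the phase and the label of $t$.

\begin{lemma}\label{lem:signs}
Let $w\in W_{t-1}$.
\begin{itemize}
\item[(a)] For $h\in\HH$, if $h(w)>0$ then $h(v_t)\ge0$, and if $h(w)\le0$ then $h(v_t)\le0$.
\item[(b)] The functions $s^t_0,\dots,s^t_{q+1}$ and $U_a$ are positive at $w$.
\item[(c)] Apart from walls, only the $s_i^t$ vanish at $v_t$, and only the $s_i^{t-1}$ can vanish at $w$.
\end{itemize}
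\end{lemma}

\begin{proof}
Walls are nonpositive at both points. The guard $U_a$ is positive at both, and the other guards are negative at both.

\emph{Latches.} We have $S_{a,j}(v_t)=0$, and all other latches are negative at $v_t$ because $K$ is large. For the same reason, all latches of phases other than $a$ are negative at $w$, except that $s_{q+1}^{t-1}(w)\le0$. It remains to show that $S_{a,j'}(w)$ is positive for $j'=j$ and negative otherwise. If $a\ne0$, it equals $1/\Theta-Kd_{j'}(z^j)$. If $a=0$, it equals $g_{0,j'}(\xi)$. In that case $k^{t-1}=k^t$, and $\Theta^2g_{0,j'}(\Lambda k^t)$ is at least $\Lambda/2$ for $j'=j$ and at most $-\Lambda/2$ otherwise. By \eqref{eq:W}, passing to $w$ changes this number by at most $3m/2<\Lambda/2$.

\emph{Rails of types $\sigma_t$ and $\sigma_{t-1}$.} For these types $D_\sigma$ vanishes at both points, and the values of $R_{\sigma,i,\kappa}$ lie in the following ranges:
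\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
&\text{at }w&\text{at }v_t\\\hline
\sigma_t&\Lambda(k_i^t-\kappa)+[\frac12,\frac72]&\Lambda(k_i^t-\kappa)\\
\sigma_{t-1}&\Lambda(k_i^{t-1}-\kappa)+[-\frac32,0]&\Lambda(k_i^{t-1}-\kappa-\frac12)+[-1,1]
\end{array}
\]
These have the asserted signs.

\emph{Other rails.} If another type $\sigma$ has phase $a-1$ or $a$, then this phase is $1$ or $2$ and the label of $\sigma$ differs from $j_{t-1}=j_t$. So $D_\sigma\ge1$ at both points. For the two remaining phases, use $\rho(w)=0$ and $\rho(v_t)\ge0.9$. In every case the factor multiplying $\Theta$ in the definition of the rail is at least $0.9$ at both points. The other terms total at most $4qm\Lambda\le\Theta/10$ in absolute value. So the rail is positive at both points.
\end{proof}

Let $\Psi_t$ be the face of $B_{a-1}$ given by $\rho=0$ and, if $a\ne0$, by $z=z^j$.

\begin{lemma}\label{lem:dual}
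There are $\lambda_i\in[\frac12,2]$, with $\lambda_{q+1}=1$, and an affine function $N$ of $u$ alone such that
\begin{equation}\label{eq:dual}
L=L(v_t)+\sum_{i=0}^{q+1}\lambda_is_i+N .
\end{equation}
We have $N=0$ on $\Phi_t$, $N\ge\Gamma-10q$ on $\Psi_t$, and $N\ge K-K_0$ at all other vertices of $J$, where $K_0$ does not depend on $K$. In particular, $v_t$ is the unique minimizer of $L$ on $Q\cap\{s_0,\dots,s_{q+1}\ge0\}$.
\end{lemma}

\begin{proof}
Take $\lambda_0=\lambda_{q+1}=1$ and $\lambda_i=\omega_i+c_i$ otherwise, and define $N$ by \eqref{eq:dual}. The coefficient of $\xi_i$ in $N$ is $c_i-\lambda_i+1-\partial g/\partial\xi_i=0$. By \eqref{eq:L} and \eqref{eq:coord}, $N=0$ on $\Phi_t$.

For $u\in\Psi_t$, evaluate at $\xi=\Lambda k^{t-1}$. There $L-L(v_t)=\Gamma-\rho_t$, $s_0=\dots=s_q=2$ and $|s_{q+1}|\le0.1$. So $N\ge\Gamma-1.2-4(q+1)\ge\Gamma-10q$.

The number $K$ enters $N$ only through $-s_{q+1}$, and its coefficient is at least $1$ at each remaining vertex. For large $K$ it follows that $N>0$ on $J\setminus\Phi_t$, which gives the last assertion.
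\end{proof}

The next lemma will show that a cell which misses $v_t$ yields little progress.

\begin{lemma}\label{lem:progress}
Let $\beta\in Q$ satisfy $s^t_0,\dots,s^t_{q+1},U_a\ge0$ and $L(\beta)\le L(v_t)+(1-\gamma/2)\Gamma$. If $h\in\HH$ vanishes at a point of $W_{t-1}$ and $h(v_t)<0$, then $h(\beta)<0$.
\end{lemma}

\begin{proof}
Write $\beta=(\xi,u)$ and $u=\varphi u'+\psi u''+\nu u'''$, a convex combination with $u'\in\Phi_t$, $u''\in\Psi_t$ and $u'''$ in the hull of the other vertices of $J$. Let $r',\rho'$ be the coordinates of $u'$. Since $10q=\gamma\Gamma/10$, Lemma~\ref{lem:dual} gives
\[
\sum_is_i(\beta)\le2\Gamma,\qquad \psi\le\frac{1-\gamma/2}{1-\gamma/10}\le1-0.4\gamma,\qquad \nu\le\frac{\Gamma}{K-K_0}.
\]
For large $K$ we thus have $\varphi\ge\gamma/3$. Below we evaluate several affine functions of $u$ that do not involve $K$. For large $K$, the term $\nu u'''$ contributes at most $1/\Theta$ in absolute value to each of them.

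\textbf{Claim A.} \emph{We have $\varphi(1-\rho')\le3/\Theta$, and $u'$ lies in the relative interior of $\Phi_t$.}

\emph{Proof of Claim A.} The inequality follows from
\[
0\le U_a(\beta)\le\varphi(\rho'-1+2/\Theta)+\psi/\Theta+1/\Theta ,
\]
and it implies $\rho'>0$. The function $\sum_{i=0}^qs_i$ depends only on $u$. It equals $r$ on $\Phi_t$ and $2(q+1)$ on $\Psi_t$, so $\varphi|r'|\le3\Gamma$. The function $N+s_{q+1}-g$ involves neither $\xi$ nor $K$. It equals $\rho-r-1$ on $\Phi_t$, is nonnegative on $\Psi_t$, and is at most $\Gamma$ at $\beta$ by \eqref{eq:dual}. So $\varphi\rho'\le5\Gamma$. Hence $|r'|,\rho'\le15\Gamma/\gamma<\Delta$.

\textbf{Claim B.} \emph{We have $s_i^{t-1}(\beta)<0$ for $0\le i\le q+1$.}

\emph{Proof of Claim B.} The definition of the latch gives $s_{q+1}^{t-1}(\beta)\le2\Delta+1-K\varphi<0$. For $i\le q$, the difference $s_i^t-s_i^{t-1}$ depends only on $u$. It equals $\Lambda/2+[i=0]r-\Theta(1-\rho)$ on $\Phi_t$ and $2-[i=0]r$ on $\Psi_t$. By Claim A, its value at $\beta$ is at least
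\[
\gamma\Lambda/6-\Delta-4>2\Gamma\ge s_i^t(\beta).
\]

To finish, note that by Lemma~\ref{lem:signs}(c) and \eqref{eq:W}, $h$ is one of the $s_i^{t-1}$ or a wall coming from $J$. Claim B settles the first case. In the second, $h\le0$ on $J$ and $h$ is not identically zero on $\Phi_t$. Claim A then gives $h(\beta)\le\varphi h(u')<0$.
\end{proof}

We now pass to regression data. Fix a bounded open convex set $\Omega\supset Q$. The factor $2$ in the exponent of Theorem~\ref{thm:main} arises here, because $2\mu$ residuals produce $\mu^2$ parallel rails.

\begin{lemma}\label{lem:data}
There is a convex piecewise linear function $E$ such that for all $\varepsilon,M>0$ there are data with $n$ observations and the following properties.
\begin{itemize}
\item[(a)] Each $h\in\HH$ is a positive multiple of a difference $e_i-e_{i'}$ with $i<i'$. The differences of all remaining pairs have no zero in $\Omega$.
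\item[(b)] On $\Omega$ we have $F=L+\varepsilon E+M\sum_{\text{walls }f}\max(0,f)+\mathrm{const}$.
\end{itemize}
\end{lemma}

\begin{proof}
Any affine function can serve as a residual. We list the residuals in blocks and add to each block a constant so large that, throughout $\Omega$, it lies strictly above all earlier blocks. On $\Omega$, each block then has its own fixed interval of scores, and $F$ is a constant plus the sum of the rank functions of the blocks.

For each pair $(\sigma,i)$ take the block consisting of $\varepsilon(R_{\sigma,i,0}-\Lambda\kappa_1)$, $0\le\kappa_1<\mu$, followed by the constants $\varepsilon\Lambda\mu\kappa_2$. Here $0\le\kappa_2<\mu$ if $i\ge1$, and $-q\mu\le\kappa_2\le0$ if $i=0$. The differences between the two groups are the functions $\varepsilon R_{\sigma,i,\kappa_1+\mu\kappa_2}$, and those within a group are nonzero constants. For each latch or guard $h$ take the block $(\varepsilon h,-\varepsilon h)$. Together these blocks contribute $\varepsilon E$, with $E$ independent of $\varepsilon$ and $M$.

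A block $(ch,-ch)$ with $c>0$ and scores $\alpha_i<\alpha_{i+1}$ contributes $c(\alpha_{i+1}-\alpha_i)|h|$, which is any desired positive multiple of $|h|$. Use one such block to add $\frac M2|f|$ for each wall $f$. Use one more to add $L+\frac M2\sum_ff+c'$, where the constant $c'$ makes this function positive on $\Omega$. This gives (a) and (b).

We have used at most $(2q+2)(3q+2)\mu+2(10q+29)\le6p^2\mu\le n$ residuals. The rest are constant blocks of size one.
\end{proof}

We also use Hoffman's bound \cite{H}: for a solvable finite system of linear inequalities there is a constant $c$ such that the distance of any point from the solution set is at most $c$ times the sum of its violations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $w\in Q$ a \emph{$t$-landing} if $|L(w)+\Gamma t|\le1$ and the signs of the functions in $\HH$ at $w$ are those at some $\bar w\in W_t$, except that zeros may become negative. All points of $W_t$ are $t$-landings. We fix first $\varepsilon$, then the Euclidean structure, and then $M$. Each choice is subject to finitely many conditions.

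\emph{Choice of $\varepsilon$.} Let $b_a$ be the vector parallel to $\RR^q\times B_a$ that keeps $z$ fixed and changes each of $\xi_1,\dots,\xi_q$ by $-1$, $r$ by $-(q+1)$ and $\rho$ by $-(q+2)$. If $t$ has phase $a$, then all $s_i^t$ and $L$ strictly decrease along $b_a$. So the ray from $v_t$ in direction $b_a$ leaves $Q$ at a point $\bar w_t\in W_t$ where all $s^t_i<0$.

The function $E$ is Lipschitz. A linear function on a polytope grows at least linearly with the distance from a unique minimizer. We can therefore take $\varepsilon$ so small that $G=L+\varepsilon E$ has these properties:
\begin{itemize}
\item[(i)] $|G-L|\le1$ on $Q$;
\item[(ii)] $v_t$ is the unique minimizer of $G$ on $Q\cap\{s_0^t,\dots,s_{q+1}^t\ge0\}$ for $1\le t\le T$;
\item[(iii)] the Lipschitz constant of $\varepsilon E$ is less than half of every nonzero absolute slope of $L$ along the $b_a$ and along the lines of the arrangement defined by $\HH$.
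\end{itemize}

\emph{Choice of the Euclidean structure.} Extend the independent vectors $b_0,\dots,b_3$ to a basis $b_0,\dots,b_{p-1}$. For $\eta>0$, declare $b_0,\dots,b_3,\eta b_4,\dots,\eta b_{p-1}$ orthonormal. This amounts to a linear change of the variable $\beta$, which does not affect cells, edges or line searches.

For $1\le t<T$, let $\mathcal T_t$ be the tangent cone of $Q$ at $v_t$, and let $\ell_t$ minimize $G'(v_t;\cdot)$ over the intersection of $\mathcal T_t$ with the unit ball. The minimum is negative and the ball is strictly convex, so $\ell_t$ is unique. As $\eta\to0$, the balls decrease to the unit ball of $\operatorname{span}(b_0,\dots,b_3)$. This span meets $\mathcal T_t$ in $\RR b_a$, where $a$ is the phase of $t$. Indeed, for $a'\ne a$ the walls $-\rho$ and $\rho-\Delta$ of $B_{a'}$ both vanish at $v_t$, have opposite nonzero slopes along $b_{a'}$, and are constant along the other three vectors. By compactness, $\ell_t\to b_a$.

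Since $\ell_t\in\mathcal T_t$, the point where the ray from $v_t$ in direction $\ell_t$ leaves $Q$ tends to $\bar w_t$. Only walls vanish at $\bar w_t$, by Lemma~\ref{lem:signs}(c). Fix $\eta$ so small that each of these exit points is a $t$-landing and, using (iii), $G$ strictly decreases along each $\ell_t$.

\emph{Choice of $M$.} For large $M$, the data of Lemma~\ref{lem:data} have three further properties.
\begin{itemize}
\item[(iv)] \emph{If a cell meets $Q$, all minimizers of $F$ on it lie in $Q$.} Within $\Omega$, the cell is described by one inequality $h\ge0$ or $h\le0$ for each $h\in\HH$. There are finitely many such systems. By Hoffman's bound and the Lipschitz continuity of $G$, each point of the cell in $\Omega\setminus Q$ has a larger value than the nearest point of the cell in $Q$. Convexity extends the conclusion beyond $\Omega$. In particular, a minimizer of $F$ on $Q$ is a local, hence global, minimizer.
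\item[(v)] \emph{On each ray from $v_t$ along $\ell_t$ or along a line of $\mathfrak A$, the function $F$ strictly increases after the ray leaves $Q$.} At the exit point, the penalty of some wall starts to grow.
\item[(vi)] \emph{The steepest direction at $v_t$ is $\ell_t$.} Projection onto $\mathcal T_t$ does not increase the norm. By Hoffman's bound it strictly decreases $F'(v_t;\ell)$ for every $\ell\notin\mathcal T_t$. On $\mathcal T_t$ the derivatives of $F$ and $G$ agree.
\end{itemize}

\emph{Step (A) leads from a $(t-1)$-landing $w$ to $v_t$.} By Lemma~\ref{lem:signs}(b), every cell containing $w$ satisfies $s_0^t,\dots,s^t_{q+1},U_a\ge0$. If it contains $v_t$, then $v_t$ is its unique minimizer by (ii) and (iv). By Lemma~\ref{lem:data}(a), the lexicographic cell is described in $\Omega$ by $h\ge0$ when $h(w)>0$ and by $h\le0$ when $h(w)\le0$. It contains $v_t$ by Lemma~\ref{lem:signs}(a), and its decrease is at least $\Gamma-5$ by (i).

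Suppose that a cell contains $w$ but not $v_t$. By Lemma~\ref{lem:signs}(a), it imposes $h\ge0$ for some $h$ with $h(\bar w)=0>h(v_t)$. By Lemma~\ref{lem:progress}, we have $L>L(v_t)+(1-\gamma/2)\Gamma$ on its intersection with $Q$. By (i) and (iv), its decrease is at most $\gamma\Gamma/2+3<\gamma(\Gamma-5)$. So it is not $\gamma$-greedy.

\emph{Steps (B) and (C) lead from $v_t$ to a $t$-landing, for $t<T$.} The point $v_t$ is not optimal, since $\ell_t$ is improving. For the steepest direction the assertion follows from (v), (vi) and the choice of $\eta$.

Consider an edge direction. By (v), its ray starts inside $Q$. If all $s_i^t$ vanished on it, it would not be improving, by (ii). So some $s_i^t$ is not identically zero on the line. By Lemma~\ref{lem:signs}(c), each hyperplane containing the line is then the zero set of another active function or of a wall vanishing on $\RR^q\times\Phi_t$. All of these contain the $i$th axis of the coordinates \eqref{eq:coord}, so the line is that axis. By \eqref{eq:dual} and (iii), $F$ decreases exactly in the direction $s_i^t<0$. It keeps decreasing until the ray leaves $Q$ at a vertex of $W_t$, and by (v) the line search ends there.

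Start from any point of $W_0$. By induction, iteration $t$ has $\beta^*=v_t$ for $1\le t\le T$. Finally, $T=4m^q-5\ge m^q=\mu^{2p-38}$.
\end{proof}

\section{Concluding remarks and comments}

\subsection{The assumption on cells cannot be dropped}

Some assumption on directions is clearly needed, since a direction pointing at a minimizer ends the walk. The role of the cells is less obvious. The recursion in the next proof is that of Kalai and Kleitman \cite{KK}, in the monotone form of Kalai \cite{K}.

\begin{theorem}\label{thm:short}
Suppose that $\mathfrak A$ has a vertex and $F$ is bounded from below, and let $k=\lfloor2\log_2n\rfloor$. From every initial point, the cells, their minimizers and edge directions can be selected so that WoA stops within $n^2\binom{p+k}{k}$ iterations.
\end{theorem}

\begin{proof}
All cells are pointed, so the first Step (A) can return a vertex. At any vertex $v$, Step (A) can be made to stay at $v$. To see this, take a subgradient $\zeta$ at $v$ and $p$ independent hyperplanes through $v$. One of their orthants lies in $\{\beta\mid\zeta^{\mathrm T}(\beta-v)\ge0\}$. It contains a cell through $v$, and $v$ minimizes $F$ on that cell.

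It remains to count \emph{moves}, that is, line searches in edge directions. Moves lead from vertices to vertices. If a vertex $v$ of a flat $A$ of $\mathfrak A$ does not minimize $F$ on $A$, a move inside $A$ exists. Indeed, $v$ then fails to minimize the affine function $F$ on some pointed polyhedron $C^\pi\cap A$ containing $v$, which therefore has an improving edge at $v$.

Put $\chi(d,i)=2^i\binom{d+i}{i}-1$. We claim that if $\dim A=d$, then the vertices reachable from $v$ by at most $\chi(d,i)$ moves inside $A$ either include a minimizer on $A$, or together touch at least $2^i$ hyperplanes not containing $A$. This is clear for $d=0$ or $i=0$.

For the induction step, assume that no minimizer on $A$ is reachable within $\chi(d,i)$ moves. Within $\chi(d,i-1)$ moves we can touch $2^{i-1}$ hyperplanes not containing $A$. Walk to the one, say $H$, with the least value of $\min_{A\cap H}F$. Within $\chi(d-1,i)$ further moves in $A\cap H$, we either touch $2^i$ hyperplanes as required or reach a minimizer on $A\cap H$. In the second case, one more move in $A$ makes $F$ so small that none of the first $2^{i-1}$ hyperplanes can be met again in $A$. Within another $\chi(d,i-1)$ moves we touch $2^{i-1}$ new ones. The claim follows from
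\[
2\chi(d,i-1)+\chi(d-1,i)+1\le\chi(d,i).
\]
Apply it to $A=\RR^p$ and $i=k$. Since $\binom n2<2^k\le n^2$, a minimizer is reached and recognized within $\chi(p,k)+1\le n^2\binom{p+k}{k}$ iterations.
\end{proof}

The bound is $O(n^2\log^pn)$ for fixed $p$ and quasi-polynomial in general. It applies to the instances of Theorem~\ref{thm:main}. There, discarding the progress of Step (A) allows a nearly quadratic edge run for fixed $p$, while always taking a $\gamma$-fraction of it forces $\Omega(n^{2p-38})$ iterations. Theorem~\ref{thm:short} asserts only that a short run exists; it gives no efficient rule for finding one.

\subsection{Complexity and pivoting strategies}

Our instances depend on $\gamma$, use numbers of very different magnitudes, and say nothing about typical statistical data. Several worst-case questions also remain open.
\begin{itemize}
\item The gap between the exponents $2p-38$ and $2p-2$ comes from the $19$ dimensions of the join. Can all edge runs with greedy cells be forced to attain the order of Observation~\ref{obs:upper}?
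\item Lemma~\ref{lem:data} uses strictly increasing scores. Does the lower bound hold for sign scores?
\item Neither theorem covers a cell selected uniformly at random. Can an edge rule benefit from such a selection?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BDHM} E.~Bach, Y.~Disser, S.~Huiberts, N.~Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.
\bibitem{BDM} J.~Balig\'acs, Y.~Disser, N.~Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748.
\bibitem{B} A.~E.~Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.
\bibitem{CHR} M.~\v{C}ern\'y, M.~Hlad\'ik, M.~Rada. Walks on hyperplane arrangements and optimization of piecewise linear functions. arXiv:1912.12750.
\bibitem{CRAH} M.~\v{C}ern\'y, M.~Rada, J.~Antoch, M.~Hlad\'ik. A class of optimization problems motivated by rank estimators in robust regression. arXiv:1910.05826.
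\bibitem{DM} Y.~Disser, N.~Mosis. An unconditional lower bound for the active-set method on the hypercube. Proc.\ IPCO 2025.
\bibitem{Fe} J.~Fearnley. Exponential lower bounds for policy iteration. Proc.\ ICALP 2010.
\bibitem{Fr} O.~Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. Proc.\ LICS 2009.
\bibitem{H} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. J.~Res.\ Nat.\ Bur.\ Standards 49 (1952), 263--265.
\bibitem{J} L.~A.~Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. Ann.\ Math.\ Statist.\ 43 (1972), 1449--1458.
\bibitem{K} G.~Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. Discrete Comput.\ Geom.\ 8 (1992), 363--372.
\bibitem{KK} G.~Kalai, D.~J.~Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. Bull.\ Amer.\ Math.\ Soc.\ 26 (1992), 315--316.
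\bibitem{KM} V.~Klee, G.~J.~Minty. How good is the simplex algorithm? In: Inequalities III, Academic Press, 1972, 159--175.
\end{thebibliography}

\end{document}
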